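# A Short Proof of the Finite Sample Bound for Policy Iteration in American Options Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Li's finite sample bound for pricing American options by fitted policy iteration. The propagation of errors is reduced to one pointwise inequality, which becomes a scalar recursion after a maximum over the most recent iterates is taken. The regression error is bounded by one symmetrization and one exponential moment. The constants are explicit, a logarithmic factor disappears, and the iteration error improves from $\gamma^{J/2}$ to $\gamma^{J}$.

**Keywords:** American options; covering numbers; Monte Carlo; optimal stopping; policy iteration

## 1. Introduction

American options on many assets are usually priced by simulation and regression. The method of Longstaff and Schwartz [1] fits one continuation value per exercise date, and Egloff [2] analyzed it with tools from statistical learning. Policy iteration instead improves a whole exercise policy repeatedly, as in Kolodko and Schoenmakers [3]. Li [4] proposed a version that evaluates each policy by a single regression in time and state. The main result of that paper ([4], Theorem 2) bounds the loss of the final policy.

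The proof in [4], the only one known to us, rests on two imported results. The first is the propagation bound of Antos et al. ([5], Lemma 12), in the line of Munos [6]. That approach shows that each step almost improves the policy, inverts policy-dependent operators, expands their products and changes measure. The second is the regression bound of Bauer and Kohler ([7], Lemma 1), which relies on a uniform exponential deviation inequality. A lighter route to such regression bounds is the offset symmetrization of Liang et al. [8], developed further by Duan et al. [9]. In [8], it involves splitting the error into two processes and applying a contraction argument to each.

In this paper, we prove the theorem from the dynamic programming equations and elementary inequalities. There are two steps. (a) We compare each new policy directly with the optimal one and take a pointwise maximum over consecutive iterates. This needs no policy improvement theorem, Bellman residuals, inverse operators or change of measure. (b) We symmetrize the regression error in one piece. This needs no deviation inequality, contraction principle or chaining.

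Several ingredients are borrowed. The use of a nonexpansive transition operator in optimal stopping goes back to Tsitsiklis and Van Roy [10], and pointwise comparison of exercise decisions is familiar from the analysis of regression methods [2]. Step (b) streamlines a known method: the negative quadratic offset and its exponential moment come from [8], and the comparison with three times the empirical excess risk appears in [9]. We have not seen the maximum in step (a) used elsewhere.

Sections 2 and 3 recall the problem and the algorithm, and Section 4 states the bound. Section 5 gives two examples that settle how its boundary cases must be read. Section 6 concludes. The whole proof is in Appendix A and does not use the examples.

## 2. Pricing of American Options and Stopping Times

Let $X_0,\dots,X_N$ be an $\mathbb R^d$-valued Markov process and $\gamma\in(0,1)$ the discount factor. The payoff $g\ge0$ satisfies $\|g(X_n)\|_\infty\le B$ for $1\le n\le N$, where $0<B<\infty$. Replacing $g$ by $\min(g,B)$ changes nothing almost surely, so we take $0\le g\le B$.

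A function $f(n,x)$ determines a *policy* $\tau=\tau(f)$, namely the family of stopping times
$$\tau_n=\min\{k\ge n:\ k=N\ \text{ or }\ g(X_k)\ge f(k,X_k)\},\qquad 1\le n\le N.$$
Its continuation value is
$$C^\tau(n,x)=\mathrm E[Y_n\mid X_n=x],\qquad Y_n=\gamma^{\tau_{n+1}-n}g(X_{\tau_{n+1}}),\qquad 0\le n<N.$$
The optimal continuation value $C^*$ is defined in the same way from the optimal stopping times. Thus $0\le C^\tau\le C^*\le\gamma B$, and $C^\tau=C^*$ at date $N-1$. For $n<N-1$, the Markov property and dynamic programming give
$$\begin{aligned}
C^{\tau(f)}(n,x)&=\gamma\,\mathrm E\big[(g\,I_{\{g\ge f\}}+C^{\tau(f)}I_{\{g<f\}})(n+1,X_{n+1})\mid X_n=x\big],\\
C^*(n,x)&=\gamma\,\mathrm E\big[\max(g,C^*)(n+1,X_{n+1})\mid X_n=x\big],
\end{aligned}\tag{1}$$
where $g(n,x)$ means $g(x)$ and $I$ denotes an indicator.

## 3. Iteration Algorithm

Let $\mathcal F$ be a class of real functions of $(n,x)$, and let $\psi_Bf=\max(-B,\min(f,B))$. The algorithm of [4] starts from $\tau^1=\tau(C_0)$, with $C_0\in\mathcal F$ arbitrary. For $j=1,\dots,J-1$, it performs three steps.

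1. Draw $M$ independent paths $(x^i_0,\dots,x^i_N)$, independently of all earlier ones. Let $y^i_n$ be the value of $Y_n$ on path $i$ under $\tau^j$.
2. Compute
$$\hat f_j\in\arg\min_{f\in\mathcal F}\frac1{NM}\sum_{i=1}^M\sum_{n=0}^{N-1}\big(f(n,x^i_n)-y^i_n\big)^2.\tag{2}$$
3. Set $\hat C_j=\psi_B\hat f_j$ and $\tau^{j+1}=\tau(\hat C_j)$.

As in [4], the minimizers are taken to exist. We make the usual convention that they, and the suprema below, are measurable.

## 4. Convergence Analysis

We write $\mathrm E_M$ for expectation over the training samples and measure errors in the norm
$$\|f\|^2=\frac1N\sum_{n=0}^{N-1}\mathrm E\,f(n,X_n)^2 .$$
The covering number $\mathcal N_1(\epsilon,\mathcal G,\mathbf z_1^M)$ is the least number of open balls of radius $\epsilon$ that cover $\mathcal G$ in the distance $\frac1M\sum_i|f(z_i)-f'(z_i)|$. The entropy and the approximation error of $\mathcal F$ are
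$$H=\max_{0\le n<N}\ \sup_{\mathbf z_1^M\in(\{n\}\times\mathbb R^d)^M}\log\mathcal N_1\Big(\frac1{MB},\psi_B\mathcal F,\mathbf z_1^M\Big),\qquad A=\sup_{\tau}\inf_{f\in\mathcal F}\|f-C^\tau\|.$$
Here $\tau$ ranges over the policies that the algorithm can form from a function $f'\in\mathcal F$, that is, $\tau(f')$ and $\tau(\psi_Bf')$. Finally, put $K=\sum_{k\ge1}\sqrt k\,\gamma^k$. By the Cauchy–Schwarz inequality, $K\le\gamma(1-\gamma)^{-3/2}$.

**Theorem 1.** *For every class $\mathcal F$ and all positive integers $M$ and $J$,*
$$\mathrm E_M\|C^*-C^{\tau^J}\|\le K\,\frac{10B\sqrt H+6}{\sqrt M}+\sqrt3\,KA+\gamma^JB.\tag{3}$$
*In particular, if $M\ge2$ and $H>0$, then*
$$\mathrm E_M\|C^*-C^{\tau^J}\|\le\frac{c_1\log M\,\sqrt H}{\sqrt M}+c_2A+c_3\gamma^{J/2}B,\tag{4}$$
*with $c_1=(15B+11)K$, $c_2=\sqrt3K$ and $c_3=1$.*

Inequality (4) is Theorem 2 of [4]. Its terms account for sampling, approximation and the finite number of iterations. Our constants do not depend on $M$, $J$, $N$, $d$, $\mathcal F$ or the law of the process.

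**Remark 1.** The constants in (4) must be independent of $J$, since $c_3=\gamma^{-J/2}$ would make it trivial. With constants independent of $M$ and $J$, two conventions left implicit in [4] are necessary.

(i) The first term of (4) must not vanish, which means $M\ge2$ and $H>0$. Otherwise (4) can fail (Example 1), although (3) still holds.

(ii) The formula for $A$ in [4] writes only $\tau(f')$. This is the same quantity whenever $g(X_n)<B$ almost surely for all $n\ge1$, for instance when $B$ is any strict bound, because then $\tau(\psi_Bf')=\tau(f')$. If the payoff has an atom exactly at $B$, omitting the truncation can make (4) false (Example 2).

The theorem also controls the price.

**Corollary 1.** *Suppose that $X_0=x_0$ almost surely. Let $V_0=C^*(0,x_0)$ be the option price and $\bar V_0=C^{\tau^J}(0,x_0)$ the value of the computed policy. Then $\mathrm E_M|V_0-\bar V_0|$ is at most $\sqrt N$ times the right-hand side of (3).*

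## 5. Examples

These examples serve only to justify Remark 1.

**Example 1.** Let $N=2$, $B>1$ and $0<\delta<1/2$. Let $X_0$ and $X_1$ be deterministic, with $g(X_1)=\gamma(1/2-\delta)$, and let $g(X_2)$ be a fair coin with values $0$ and $1$. Let $\mathcal F$ consist of the functions $f(n,x)=\gamma^{2-n}t_n$ with $t_0,t_1\in[1/2-\delta,1/2]$. Then $A=0$.

With probability $2^{-M}$, all coins in the last sample are $0$, and $\tau^J$ wrongly stops at date $1$. The left-hand side of (4) is therefore at least $2^{-M}\gamma^2\delta/\sqrt2$ for every $J\ge2$. If $M=1$, or if $\delta<1/(MB)$ so that $H=0$, the right-hand side tends to $0$ as $J\to\infty$.

**Example 2.** Let $B=1$, $\eta=10^{-3}$ and $\gamma=1-\eta$. Choose $m$ with $s=\sum_{k=1}^m\gamma^{2k}>128$, and let $N=m+2$. The state is the payoff itself. It equals $0$ before date $m$, equals $0$ or $1-\eta/2$ by a fair coin at date $m$, and equals $1$ afterwards.

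Let $u$ and $w$ be the continuation values of the policies that exercise as soon as the date is at least $m+1$ and $m+2$, respectively. Let $b$ equal $u$ before date $m$ and $1+\eta$ from then on. Take $\mathcal F=\{C^*,w,b\}$ and $C_0=C^*$. The policies $\tau(C^*)$ and $\tau(w)$ are optimal, and $C^{\tau(b)}=w$. So the approximation error defined without truncation is $0$.

At dates $n<m$, both $C^*$ and $w$ differ from $u$ by at least $\gamma^{m-n}\eta/4$, whereas $N\|b-u\|^2=8\eta^2<s\eta^2/16$. Hence (2) selects $b$ whenever all responses $y_n^i$ agree with $u$. Under the optimal policy, this agreement has probability $2^{-M}$. Under $\tau(\psi_Bb)$, which first exercises at date $m+1$, it is certain. The iteration is thus eventually trapped at $\tau(\psi_Bb)$.

As $J\to\infty$, the left-hand side of (4) tends to $\|C^*-u\|>0$, which does not depend on $M$. For large $M$ this exceeds $c_1\log M\sqrt{(\log 3)/M}$. Since $H\le\log3$, inequality (4) fails if $A$ is replaced by $0$.

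## 6. Conclusions

Li's bound follows from two elementary facts. Exercise decisions do not affect the underlying process, so a single positive operator carries the errors of all iterates. The curvature of the square loss then absorbs the sampling fluctuations. Both steps use the bound on the payoff, and we leave unbounded payoffs open.

## Appendix A. Proofs

For a bounded function $f$, put $(Pf)(n,x)=\mathrm E[f(n+1,X_{n+1})\mid X_n=x]$ for $n<N-1$, and $(Pf)(N-1,x)=0$. The operator $P$ preserves order, and $\|Pf\|\le\|f\|$ by Jensen's inequality.

**Lemma A1.** *Let $\varepsilon\ge0$. If $\mathrm E_M\|\hat C_j-C^{\tau^j}\|^2\le\varepsilon^2$ for $1\le j<J$, then*
$$\mathrm E_M\|C^*-C^{\tau^J}\|\le K\varepsilon+\gamma^JB.$$

**Proof.** Put $D_j=C^*-C^{\tau^j}\in[0,\gamma B]$ and $e_j=|\hat C_j-C^{\tau^j}|$, so that
$$C^*-D_j-e_j\le\hat C_j\le C^*+e_j.$$
Subtracting the equations in (1) gives $D_{j+1}=\gamma PR$, where
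$$R=\begin{cases}(C^*-g)^+\le e_j+D_j&\text{if } g\ge\hat C_j,\\[2pt] (g-C^*)^++D_{j+1}\le e_j+D_{j+1}&\text{if } g<\hat C_j.\end{cases}$$
Therefore
$$D_{j+1}\le\gamma P\big(e_j+\max(D_j,D_{j+1})\big).\tag{A1}$$
Let $U_k=\max(D_{J-k},\dots,D_J)$ pointwise, for $0\le k<J$. Taking the maximum of (A1) over $J-k\le j<J$ gives
$$U_{k-1}\le\gamma P\Big(\max_{J-k\le j<J}e_j+U_k\Big),\qquad 1\le k<J.$$
The square of a maximum is at most the sum of the squares, so $\mathrm E_M\|\max_{J-k\le j<J}e_j\|\le\sqrt k\,\varepsilon$. Hence
$$\mathrm E_M\|U_{k-1}\|\le\gamma\big(\sqrt k\,\varepsilon+\mathrm E_M\|U_k\|\big).$$
Since $U_0=D_J$ and $0\le U_{J-1}\le\gamma B$, iterating this inequality proves the lemma. □

**Lemma A2.** *Fix a policy $\tau$. Let $\hat f$ solve (2) with responses computed under $\tau$, and let $\hat C=\psi_B\hat f$. Then*
$$\mathrm E_M\|\hat C-C^\tau\|^2\le3\inf_{f\in\mathcal F}\|f-C^\tau\|^2+\frac{100B^2H+36}{M}.$$

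**Proof.** We may assume $H<\infty$. Let $L(f)$ be the objective in (2) minus its value at $C^\tau$. Because $\mathrm E[Y_n\mid X_n]=C^\tau(n,X_n)$, we have $\mathrm E_ML(f)=\|f-C^\tau\|^2$. Because the responses lie in $[0,B]$, we have $L(\hat C)\le L(\hat f)\le L(f)$ for all $f\in\mathcal F$. It therefore suffices to prove
$$\mathrm E_M\sup_{h\in\psi_B\mathcal F}\big(\|h-C^\tau\|^2-3L(h)\big)\le\frac2M\,(50B^2H+18).\tag{A2}$$
The expression under the supremum is an average over dates, so it is enough to prove this bound for the term of one date $n$.

For $z=(x,y)$ with $y\in[0,B]$, put $r=h(n,x)-C^\tau(n,x)$ and $\xi=y-C^\tau(n,x)$. Then $|r|\le2B$ and $|\xi|\le B$. Define
$$\varphi_\pm(h,z)=-r^2\pm r(2r-6\xi),$$
and let $Z_i=(x^i_n,y^i_n)$. At $Z_i$, the function $\varphi_+=r^2-6r\xi$ has the same mean as $r^2$, while $\varphi_-=-3\big((r-\xi)^2-\xi^2\big)$. So the term of date $n$ in (A2) is exactly
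$$\frac1M\sum_{i=1}^M\big(\mathrm E\varphi_+(h,Z_i)+\varphi_-(h,Z_i)\big).$$
Take an independent copy $(Z_i')$ of the sample and independent uniform signs $\sigma_i$. We apply Jensen's inequality and then exchange $Z_i$ with $Z_i'$ whenever $\sigma_i$ is negative, which preserves their joint law:
$$\begin{aligned}
\mathrm E\sup_h\sum_i\big(\mathrm E\varphi_+(h,Z_i)+\varphi_-(h,Z_i)\big)
&\le\mathrm E\sup_h\sum_i\big(\varphi_+(h,Z_i')+\varphi_-(h,Z_i)\big)\\
&=\mathrm E\sup_h\sum_i\big(\varphi_{\sigma_i}(h,Z_i')+\varphi_{-\sigma_i}(h,Z_i)\big)\\
&\le2\,\mathrm E\sup_hS(h),
\end{aligned}$$
where $S(h)=\sum_i\varphi_{\sigma_i}(h,Z_i)$.

Now fix the sample. Choose a $1/(MB)$-cover $h_1,\dots,h_Q$ of $\psi_B\mathcal F$ at the points $(n,x_n^i)$, with $\log Q\le H$. Truncating the $h_q$ to $[-B,B]$ preserves the covering property, so assume $|h_q|\le B$. Since $|\partial\varphi_\pm/\partial r|\le6|r|+6|\xi|\le18B$, we get
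$$\sup_hS(h)\le18+\max_qS(h_q).$$
Put $\lambda=1/(50B^2)$. From $\cosh t\le e^{t^2/2}$ and $|2r-6\xi|\le10B$, we obtain
$$\mathrm E_\sigma e^{\lambda\varphi_{\sigma_i}(h_q,Z_i)}=e^{-\lambda r^2}\cosh\big(\lambda r(2r-6\xi)\big)\le e^{-\lambda r^2+50\lambda^2B^2r^2}=1.$$
By independence of the signs, $\mathrm E_\sigma e^{\lambda S(h_q)}\le1$. Jensen's inequality now gives
$$\mathrm E_\sigma\max_qS(h_q)\le\frac1\lambda\log\sum_{q=1}^Q\mathrm E_\sigma e^{\lambda S(h_q)}\le50B^2H.$$
This proves (A2). □

**Proof of Theorem 1.** The sample drawn in iteration $j$ is independent of $\tau^j$. Applying Lemma A2 conditionally on $\tau^j$ shows that the hypothesis of Lemma A1 holds with
$$\varepsilon=\sqrt3\,A+\frac{10B\sqrt H+6}{\sqrt M}.$$
This gives (3). If $M\ge2$ and $H>0$, then $\log M\ge\log2$, and $H\ge\log2$ because covering numbers are integers. Hence $10B\sqrt H+6\le(15B+11)\log M\sqrt H$. Together with $\gamma^J\le\gamma^{J/2}$, this gives (4). □

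**Proof of Corollary 1.** The term $n=0$ in the norm gives $|V_0-\bar V_0|\le\sqrt N\,\|C^*-C^{\tau^J}\|$. Now apply (3). □
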